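# A variable fixing algorithm with an optimal number of passes for ℓ₁-regularized problems with Gaussian matrix and arbitrary convex loss

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variable fixing methods solve an ℓ₁-regularized problem on a small set of free variables, and pass through the whole $m\times n$ matrix only to decide which variables to release.

In this paper we determine how many passes are needed to find an exact primal-dual solution when the matrix is standard Gaussian and $n\ge 2m$. The loss is any closed proper convex function that is bounded below and independent of the matrix. This includes least-squares with any regularization parameter and the basis pursuit linear program. We assume that the expected number $s\le m$ of constraints supporting the dual solution is at least $\log^{20}n$. Consider methods that access the matrix by reading at most $k$ columns and by products with its transpose (passes), where $Cm\le k\le n/2$. We prove that the least number of passes that succeeds with high probability is $\log^*n-\log^*(k/s)$, up to an additive constant. All constants are universal. The upper bound is attained by a simple algorithm with exactly solved subproblems, and rests on an error bound that requires no smoothness or curvature of the loss.

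**Keywords** Variable Fixing, Active Set, Exact Penalty Function, Column Generation, Average-Case Complexity.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}\ \ell(Ax)+\|x\|_1,\tag{1}$$

where $A\in\mathbb R^{m\times n}$ and $\ell:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ is convex. The choice $\ell(z)=\|z-b\|^2/(2\lambda)$ gives ℓ₁-regularized least-squares, and the indicator function of $\{b\}$ gives the linear program known as *Basis Pursuit*. Absolute-deviation, hinge and logistic losses, and convex constraints on $Ax$, are further examples.

Since few variables are nonzero at a solution, efficient codes keep most of them fixed to zero. Porcelli and Rinaldi [17] combine variable splitting, an exact penalty function and a fixing rule with a tolerance, motivated by the identification functions of [10]. Their aim is to avoid computing the gradient components of the fixed variables. Related strategies are known as working sets [7, 12, 14] and, in linear programming, as sifting or column generation [1, 9]. All raise the same question: how often must the fixed variables be examined before the problem is solved exactly?

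The available bounds are of two kinds. Bounds on the identification time, such as [16], depend on a condition number and on a strict complementarity margin. Clarkson's algorithm [8] is free of such quantities, but its guarantee is $O(m\log n)$ expected passes with subproblems of size $O(m^2)$. Random linear programs have been analyzed for the simplex method [3] and for first-order methods [20], with polynomial iteration bounds.

The aim of this paper is to answer the question for Gaussian matrices and for all convex losses at once. Let $s$ be the expected number of constraints that support the dual solution; for least-squares this is the expected number of nonzeros. We assume that $n\ge2m$, that $\ell$ is closed, proper, bounded below and independent of $A$, and that $s\ge\log^{20}n$. The following then hold with probability tending to one.

- The dual problem satisfies a Hölder error bound with universal constants (Theorem 1).
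- Given any bound $\bar s\ge s$, for instance $\bar s=m$, and $C_0\bar s\le k\le n/2$, a variable fixing algorithm solves (1) exactly. It reads $O(k)$ columns and makes $\log^*n-\log^*(k/s)+O(1)$ passes (Theorem 2).
- For each such loss and $m\le k\le n/2$, no method that uses passes and at most $k$ columns finds a dual solution with fewer passes, up to an additive constant (Theorem 3).

Here $\log^*y$ is the number of times the logarithm must be applied to $y$ to obtain a value at most 1. In particular, if $m\log n\le n/2$, a bounded number of passes and $O(m\log n)$ free variables suffice.

We use Gordon's comparison theorem [11, 19], the concavity of localized Gaussian widths exploited by Chatterjee [6], the support constraints of [5], and Gaussian conditioning as in [2]. The closest earlier error bound that we know is the local stability theorem of Miolane and Montanari [15]. It concerns the quadratic loss, with $m/n$ fixed and $\lambda$ in a compact subset of $(0,\infty)$; unlike ours, it allows a planted signal. Trade-offs involving iterated logarithms also occur in communication complexity [18].

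In Section 2 we derive the error bound and an exact penalty function. Section 3 presents and analyzes the algorithm. Section 4 contains the lower bound, and Section 5 some conclusions.

## 2 Problem formulation

We write $a_i$ for the columns of $A$, $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard normal variable. The letters $c,C$ denote positive universal constants, and $f\asymp g$ means $cg\le f\le Cg$. Throughout, $n$ is large and $o(1)$ is uniform in all other data.

Let $\varphi(\theta)=\ell^*(-\theta)$. The Fenchel dual of (1) is

$$\min_{\theta\in\mathbb R^m}\ \varphi(\theta)\quad\text{s.t.}\quad |a_i^T\theta|\le1,\quad i=1,\dots,n.\tag{2}$$

If $\ell$ is bounded below, then $\varphi(0)$ is finite and $0$ is strictly feasible. Hence strong duality holds and (1) has a solution, also when some columns are deleted.

We write $\theta\preceq\theta'$ if $(\varphi(\theta),\|\theta\|)\le(\varphi(\theta'),\|\theta'\|)$ lexicographically, and we denote by $\theta^\star$ the solution of (2) of least norm. A constraint is a *support constraint* if deleting it changes $\theta^\star$. Let $s$ be the expected number of support constraints. For least-squares these correspond almost surely to the nonzeros of the solution. For Basis Pursuit with $b\ne0$ we have $s=m$.

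**Assumption 1.** *The entries of $A$ are independent $N(0,1)$ variables and $n\ge2m$. The loss $\ell$ is deterministic, closed, proper, convex and bounded below. Moreover, $s\ge\log^{20}n$.*

This assumption is in force from now on. Define

$$v(\theta)=\big\|(|A^T\theta|-1)_+\big\|,\qquad N(r)=n\,\mathbb P(r|Z|>1),\qquad \psi(r)=\big(n\,\mathbb E(r|Z|-1)_+^2\big)^{1/2}.$$

Thus $v$ measures infeasibility. For a fixed $\theta$ of norm $r$, the expected number of violated constraints is $N(r)$, and $\mathbb E\,v(\theta)^2=\psi(r)^2$. The function $\psi$ is convex, increasing and $\sqrt n$-Lipschitz.

**Proposition 1.** *Let $\theta^-$ be the least-norm solution of (2) without its last constraint. Then $s=\mathbb E\,N(\|\theta^-\|)\le m$.*

*Proof.* The last constraint is a support constraint exactly when $\theta^-$ violates it. Since $\theta^-$ is independent of $a_n$, the identity follows by symmetry. The points strictly preceding $\theta^\star$ form a convex set that misses the feasible set. By Helly's theorem, it misses the intersection of at most $m$ of the constraints, and every support constraint is among these. □

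**Proposition 2.** *On $(0,5]$ we have*

$$N'\asymp N/r^3,\qquad \psi\asymp r^2\sqrt N,\qquad \psi'\asymp\psi/r^3,\qquad\psi''\asymp\psi/r^6.$$

*Consequently, for $0<r_1\le r_2\le5$,*

$$\log\frac{N(r_2)}{N(r_1)}\asymp\log\frac{\psi(r_2)}{\psi(r_1)}\asymp r_1^{-2}-r_2^{-2}.\tag{3}$$

*Proof.* Let $L=1/r$, let $\phi$ be the normal density, and for $j=0,1,2$ set

$$I_j=\mathbb E[(Z-L)^j;\,Z>L]=\frac{\phi(L)}{L^{j+1}}\int_0^\infty y^je^{-y-y^2/(2L^2)}\,dy .$$

Differentiation gives

$$N=2nI_0,\quad N'=2nL^2\phi(L),\quad \psi^2=2nr^2I_2,\quad \psi\psi'=2nr(I_2+LI_1),\quad\psi\psi''=2nL^2(I_0-I_1^2/I_2).$$

The integrals are positive, continuous in $L$, and tend to $j!$ as $L\to\infty$. The ratio $I_1^2/(I_0I_2)$ is less than 1 by the Cauchy-Schwarz inequality and tends to $1/2$. The estimates follow for $L\ge1/5$. □

We also note that $N(r)\le2ne^{-1/(2r^2)}$, so $N(r)\ge1$ implies $r\ge r_0:=1/(2\sqrt{\log n})$.

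### 2.1 A universal error bound

We use the following form of Gordon's theorem [11, 19]. Let $S\subset\mathbb R^m$ and $U\subset\mathbb R^n$ be compact, let $f$ be continuous, and let $g\in\mathbb R^n$, $h\in\mathbb R^m$ be independent standard Gaussian vectors. Set

$$\Phi=\min_{\theta\in S}\max_{u\in U}\ u^TA^T\theta+f(\theta,u),\qquad \Phi_0=\min_{\theta\in S}\max_{u\in U}\ \|\theta\|g^Tu+\|u\|h^T\theta+f(\theta,u).$$

Then $\mathbb P(\Phi<y)\le2\,\mathbb P(\Phi_0\le y)$ for every $y$. If $S$ and $U$ are convex and $f$ is convex-concave, then also $\mathbb P(\Phi>y)\le2\,\mathbb P(\Phi_0\ge y)$.

Let $\mathcal B$ be the closed ball of radius 4 centred at the origin, and let $\tau=\log n$. For a nonempty compact convex $K\subseteq\mathcal B$, put $r_K=\operatorname{dist}(0,K)$ and

$$w_K(r)=\mathbb E\max\{h^T\theta:\ \theta\in K,\ \|\theta\|\le r\},\qquad r\ge r_K.$$

This function is continuous, concave and nondecreasing, with $w_K(r_K)=0$.

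**Proposition 3.** *For a deterministic $K$ as above, the following hold with probability $1-O(n^{-2})$, also when the last column of $A$ is deleted.*

(a) *Every feasible point of (2) lies in $\mathcal B$.*

(b) *$v(\theta)\ge\psi(\|\theta\|)-w_K(\|\theta\|)-\tau$ for all $\theta\in K$.*

(c) *If $w_K(r)\ge\psi(r)+\tau$ for some $r\le4$, then $K$ contains a feasible point.*

*Proof.* The least singular value of $A$ exceeds $\sqrt n/4$ with probability $1-e^{-cn}$, while feasible points satisfy $\|A^T\theta\|\le\sqrt n$. This gives (a).

Next, $v(\theta)=\max_{\|u\|\le1}(u^TA^T\theta-\|u\|_1)$. Let $d(y)=\|(|y|-1)_+\|$. The maximum of $y^Tu-\|u\|_1$ on the unit sphere lies in $[d(y)-1,d(y)]$. Hence, with $U$ the unit ball and $f=-\|u\|_1$, the inner maximum in $\Phi_0$ lies between

$$d(\|\theta\|g)-1+h^T\theta\qquad\text{and}\qquad\big(d(\|\theta\|g)+h^T\theta\big)_+.$$

For $r\le4$, both $d(rg)$ and $\max\{-h^T\theta:\theta\in K,\|\theta\|\le r\}$ are 4-Lipschitz functions of Gaussian vectors. The second has mean $w_K(r)$. The first has variance at most 16, so its mean lies in $[\psi(r)-4,\psi(r)]$. Each is within $\tau/8$ of its mean with probability $1-e^{-c\tau^2}$.

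For (c), take $S=K\cap\{\|\theta\|\le r\}$. Then $\Phi_0=0$ with that probability, and the second comparison, with $y\downarrow0$, gives $\Phi=0$.

For (b), divide $[r_K,4]$ into $O(\sqrt n)$ intervals on which $\psi$ and $w_K$ vary by at most 1. Apply the first comparison to each corresponding shell of $K$ and take a union bound.

Deleting a column changes $\psi$ by at most 1 on $[0,4]$, which does not affect the argument. □

The next result says that every convex objective behaves near $\theta^\star$ as if it had curvature. The curvature is supplied by the constraints.

**Theorem 1.** *There are a compact convex set $K\subseteq\mathcal B$ and a number $R\in(0,4]$, both deterministic, such that*

$$N(R)=(1+o(1))s,\qquad \psi(R)\ge c\log^9n,\qquad R-CR^3\le r_K\le R.\tag{4}$$

*Moreover, with probability $1-o(1)$ the following hold.*

(a) *$K$ contains every $\theta\in\mathcal B$ with $\theta\preceq\theta^\star$, and $\|\theta^\star\|=R+o(R^3)$.*

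(b) *For $\theta\in K$ we have $v(\theta)\ge D(\|\theta\|)-2\tau$, where $D(r)=\psi(r)-\psi(R)-\psi'(R)(r-R)$.*

(c) *For $\theta\in K$ with $v(\theta)\le\psi(R)$,*

$$\|\theta-\theta^\star\|\le CR^2\left(\frac{v(\theta)+\tau}{\psi(R)}\right)^{1/4}.$$

*Proof.* We first choose $K$. Let $M$ be the set of minimizers of $\varphi$ on $\mathcal B$. Consider the increasing family formed by the sets $M\cap\{\|\theta\|\le r\}$, $r_M\le r\le4$, followed by the sets $\mathcal B\cap\{\varphi\le V\}$, $\min_{\mathcal B}\varphi\le V\le\varphi(0)$. Each member contains every point of $\mathcal B$ that precedes one of its points. The family is continuous in the Hausdorff metric: from the right by compactness, and from the left by convexity.

The quantity $\Gamma(K)=\max_{r\ge r_K}(w_K(r)-\psi(r))$ is Lipschitz in that metric. The first member of the family is a single point, so it has $\Gamma\le0$.

We claim that the last member $K_1$ has $\Gamma(K_1)>\tau$. Otherwise $w_{K_1}(r_0)\le\tau+1$. Since $0\in K_1$, concavity then gives $w_{K_1}(4)\le C\log^{3/2}n$. By Proposition 3(a,b), with probability $1-O(n^{-2})$ we have $\theta^-\in K_1$ and $\psi(\|\theta^-\|)\le C\log^{3/2}n$. Propositions 1 and 2 give $s\le C\log^5n$, contrary to Assumption 1.

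Hence some member $K$ has $\Gamma(K)=\tau$. Let the maximum be attained at $R$. Then $r_K<R\le4$. By Proposition 3(a,c), with probability $1-O(n^{-2})$ the set $K$ contains $\theta^\star$ and all points of $\mathcal B$ preceding it, including $\theta^-$.

The concave function $w_K$ lies below $\psi+\tau$ and touches it at $R$. Therefore

$$w_K(r)\le\psi(R)+\psi'(R)(r-R)+\tau,\qquad r\ge r_K.\tag{5}$$

Together with Proposition 3(b), this proves (b). It also shows that $D(\|\theta^\star\|)\le2\tau$ and $D(\|\theta^-\|)\le2\tau$.

We now locate $R$. By Proposition 1, there is $r\le4$ with $D(r)\le2\tau$ and $N(r)\ge s-1$. Then $r\ge r_0$, so $\psi(r)\ge c\log^9n$. Now $D(r)$ is the integral of $|r-y|\psi''(y)$ over the interval between $R$ and $r$. If $|R-r|\ge r^3/100$, Proposition 2 would give $D(r)\ge c\psi(r)$, which is false. Thus $|R-r|<r^3/100$, and $\psi(R)\ge c\log^9n$ by (3).

Proposition 2 and the convexity of $D$ also give

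$$D(r)\ge c\,\psi(R)\min\{y^2,|y|\},\qquad y=(r-R)/R^3,\tag{6}$$

for every $r\ge0$. Hence $\|\theta^\star\|$ and $\|\theta^-\|$ are both $R+o(R^3)$ with probability $1-O(n^{-2})$. This completes (a), and Proposition 1 gives $N(R)=(1+o(1))s$. Taking $r=r_K$ in (5), we get $R-r_K\le(\psi(R)+\tau)/\psi'(R)\le CR^3$.

Finally, let $\eta=(v(\theta)+\tau)/\psi(R)\le2$. The points $\theta$, $\theta^\star$ and $(\theta+\theta^\star)/2$ lie in $K$, and by convexity each has infeasibility at most $v(\theta)$. By (b) and (6), their norms are within $CR^3\sqrt\eta$ of $R$. The parallelogram identity gives $\|\theta-\theta^\star\|^2\le CR^4\sqrt\eta$, which is (c). □

### 2.2 Construction of an exact penalty function

Let $W$ be a set of free variables. We split $z=Ax$, penalize this constraint, and consider

$$\min_{x,z}\ \ell(z)+\rho\|Ax-z\|+\|x\|_1\quad\text{s.t.}\quad x_i=0,\ i\notin W.$$

Its dual is

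$$\min_\theta\ \varphi(\theta)\quad\text{s.t.}\quad\|\theta\|\le\rho,\qquad|a_i^T\theta|\le1,\ i\in W.\tag{7}$$

The ball plays the stabilizing role of the box in [13].

Suppose that a solution of (7) is feasible for (2) and has norm less than $\rho$. Then the ball can be dropped from (7), and that point solves (2). By duality, every solution of (1) restricted to $W$ then solves (1).

Given $\bar s\ge s$ with $\bar s\le n/8$, we define $\rho$ by $N(\rho)=4\bar s$. By Theorem 1, $R<\rho$, and $\|\theta^\star\|<\rho$ with probability $1-o(1)$. With $\bar s=m$, one penalty parameter therefore serves for all losses.

## 3 The variable fixing algorithm

A *pass* is the computation of $A^Ty$ for one vector $y$. For least-squares, the full gradient at a point supported on known columns costs one pass. A *method* accesses $A$ only through passes and by reading individual columns. It may be adaptive and randomized, it knows $\ell$, and its other computations are not counted.

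### 3.1 Basic scheme

The parameter $k$ below is roughly the number of variables that pass the release test at each iteration. The universal constant $C_0$ is fixed in Section 3.2.

**Algorithm 1** Penalized variable fixing

> **Require:** A bound $\bar s\ge s$ and a number $k$ with $C_0\bar s\le k\le n/2$. Define $\rho,\rho_k$ by $N(\rho)=4\bar s$ and $N(\rho_k)=k$. Set $W^0=\emptyset$.
>
> **for** $t=0,1,\dots$ **do**
>
> **Step 1.** Compute the least-norm solution $\theta^t$ of (7) with $W=W^t$.
>
> **Step 2.** Compute $A^T\theta^t$. If $\|A^T\theta^t\|_\infty\le1$, return $\theta^t$ and a solution of (1) restricted to $W^t$.
>
> **Step 3.** Set $W^{t+1}=W^t\cup\{i:\ |a_i^T\theta^t|\ge\|\theta^t\|/\rho_k\}$ and read the new columns.
>
> **end for**

The next proposition applies to any method, and will also be used for the lower bound.

**Proposition 4.** *Consider a method that makes $p\le m$ passes and reads at most $k'$ columns. Let $y_1,\dots,y_p$ be its orthonormalized query vectors, where a linearly dependent query is replaced by a new orthogonal unit vector. On an enlarged probability space there are standard Gaussian matrices $G\in\mathbb R^{n\times p}$ and $\tilde A\in\mathbb R^{m\times k'}$ with the following properties.*

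(a) *Columns $t,\dots,p$ of $G$ are independent of the history before pass $t$, including the earlier columns of $G$.*

(b) *If $a_i$ is unread at pass $t$, then $a_i^Ty_t=G_{it}$.*

(c) *If $a_i$ is read between passes $j$ and $j+1$, it is assigned its own column $\tilde a_i$ of $\tilde A$, and $a_i-\tilde a_i\in\operatorname{span}(y_1,\dots,y_j)$.*

*Proof.* Given the history after $j$ passes, the projections of the unread columns onto $\operatorname{span}(y_1,\dots,y_j)^\perp$ are independent standard Gaussian vectors in that space. This follows by induction, since each operation reveals either one of these vectors or their components along one direction determined by the history.

At pass $t$, define $G_{it}$ by (b) for the unread columns, and use fresh normal variables for the others. When $a_i$ is read, obtain $\tilde a_i$ by replacing its component in the current span with a fresh standard Gaussian vector in that span. Fill any unused columns of $\tilde A$ with fresh variables. □

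From now on we work on the event of Theorem 1. Then $\theta^\star$ is feasible for (7), so $\theta^t\preceq\theta^\star$ and $\theta^t\in K$. In particular, $\theta^t=\theta^\star$ as soon as the test in Step 2 succeeds.

Let $\omega^t$ be the least-norm point of $K$ that satisfies the constraints indexed by $W^t$, or $0$ if there is no such point. On our event it exists, and $\|\omega^t\|\le\|\theta^\star\|$.

For the analysis only, we ignore the stopping test, add a pass at $\omega^t$ to each iteration, and run $\lfloor(\log n)/2\rfloor$ iterations. We apply Proposition 4 to this method, so that $p\le\log n$. Put $X_i(\theta)=\sum_jG_{ij}\,y_j^T\theta$. If $i\notin W^t$, then $a_i^T\theta=X_i(\theta)$ for every $\theta$ in the span of the queries of iterations $0,\dots,t$.

The relative Vapnik-Chervonenkis inequality [4, Theorem 5.1] concerns the empirical measure $P_n$ of $n$ independent samples from $P$. For a class of sets with shatter function $\mathcal S$, it states that with probability $1-\delta$,

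$$P_n-P\le2\sqrt{P_n\,\big(\log\mathcal S(2n)+\log(4/\delta)\big)/n}$$

on the whole class. For Boolean combinations $H$ of four half-spaces of $\mathbb R^p$, we have $\log\mathcal S(2n)\le C\log^2n$. Hence, with probability $1-o(1)$, the rows $G_i$ of $G$ satisfy

$$\#\{i:G_i\in H\}\le\Big(1+\frac1{\log n}\Big)n\,\gamma_p(H)+C\log^3n\ \ \text{for all such }H,\qquad\max_i\|G_i\|\le3\sqrt{\log n},\tag{8}$$

where $\gamma_p$ is the standard Gaussian measure. We assume (8) as well.

**Proposition 5.** *Let $l<t$. Let $\theta$ lie in the span of the queries of iterations $0,\dots,t$, satisfy the constraints indexed by $W^t$, and have $0<\|\theta\|\le1$. Set*

$$\beta=\theta^T\theta^l/\|\theta\|^2,\qquad\sigma=\|\theta^l-\beta\theta\|,\qquad q=\|\theta^l\|/\rho_k .$$

*If $\beta\ge0$, then*

$$v(\theta)^2\le\Big(1+\frac1{\log n}\Big)\psi(\|\theta\|)^2\,\mathbb P(\beta+\sigma Z<q)+C\log^4n,$$

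*where the probability refers to $Z$ only.*

*Proof.* Only indices $i\notin W^t$ contribute to $v(\theta)$, and these satisfy $|X_i(\theta^l)|<q$. Thus

$$v(\theta)^2\le\int_0^{3\sqrt{\log n}}2u\ \#\{i:\ |X_i(\theta)|>1+u,\ |X_i(\theta^l)|<q\}\,du .$$

Under $\gamma_p$, the two linear forms are distributed as $X$ and $\beta X+\sigma Z$, where $X\sim N(0,\|\theta\|^2)$ is independent of $Z$. The set in the integral therefore has measure at most $\mathbb P(|X|>1+u)\,\mathbb P(\beta+\sigma Z<q)$. Apply (8) and integrate. □

### 3.2 Convergence analysis

Let $\Lambda=\log(k/s)$. By taking $C_0$ large, we make $\Lambda$ as large, and $\rho$ and $R$ as small, as we wish. By (3), the release test has the margins

$$1-\rho/\rho_k\ge c\rho^2\log(C_0/4),\qquad 1-R/\rho_k\ge cR^2\Lambda.\tag{9}$$

The constants $c,C$ below do not depend on $C_0$.

The radius $\rho$ may be much larger than $\|\theta^\star\|$. We first show that the iterates reach the correct scale after a bounded number of steps.

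**Proposition 6.** *There is a universal integer $\kappa\ge2$ such that, if $C_0$ is large enough, $\|\theta^t\|\le R':=R+\kappa R^3$ for all $t\ge\kappa$.*

*Proof.* In this proof $c,C$ do not depend on $\kappa$. We choose $C_0$ after $\kappa$, in particular so that $\kappa\rho^2\le1$.

Let $\bar\theta$ be the least-norm point of $K$. For $\theta\in K$ we have $\bar\theta^T(\theta-\bar\theta)\ge0$, and hence $\|\theta-\bar\theta\|^2\le\|\theta\|^2-r_K^2$. By (4),

$$\|\omega^t-\bar\theta\|\le CR^2,\qquad\|\theta-\bar\theta\|\le C\sqrt\kappa R^2\quad\text{if }\theta\in K,\ \|\theta\|\le R'.\tag{10}$$

Put $u^t=\theta^t-\bar\theta$. We claim that $\|\theta^t\|\le R'$ whenever some $l<t$ satisfies

$$\text{(i)}\ \ (u^l)^Tu^t\ge-\|u^l\|\|u^t\|/\kappa\qquad\text{or}\qquad\text{(ii)}\ \ \|\theta^l\|\le R'.$$

The claim suffices. Indeed, among $\kappa+1$ unit vectors two have inner product at least $-1/\kappa$, because their sum has nonnegative squared norm. So (i) holds for some $l<t\le\kappa$, and (ii) applies to all later iterates.

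Suppose that (i) or (ii) holds and that $\|\theta^t\|>R'$. Choose $\theta=(1-\mu)\omega^t+\mu\theta^t$, with $\mu\in[0,1]$, of norm $R'$. Then $\theta\in K$, and $\theta$ satisfies the constraints indexed by $W^t$. Put $u=\theta-\bar\theta$. By (10), both $\|u\|$ and $\mu\|u^t\|$ are at most $C\sqrt\kappa R^2$. In either case,

$$(u^l)^Tu\ge-CR^2\|u^l\|-C\kappa R^4.$$

Let $\beta,\sigma,q$ be as in Proposition 5, and let $d$ be the distance from $\theta^l$ to the line spanned by $\bar\theta$. Since $|\beta|\le\rho/R$,

$$\|u^l\|\le\bar\theta^Tu^l/r_K+d,\qquad d\le\|\theta^l-\beta\bar\theta\|\le\sigma+C\sqrt\kappa\,\rho R .$$

For $C_0$ large we have $CR^2\le r_K$, and therefore

$$\theta^T\theta^l\ge r_K^2+\bar\theta^Tu^l+(u^l)^Tu\ge r_K^2-CR^2d-C\kappa R^4 .$$

Dividing by $R'^2$ gives $\beta\ge1-C\kappa\rho^2-C_1\sigma$, where $C_1$ is universal.

Now $\sigma\le\rho$ and $q\le\rho/\rho_k$. For $C_0$ large, we obtain $\beta\ge0$ and, by (9), $\beta\ge q-C_1\sigma$. Hence $\mathbb P(\beta+\sigma Z<q)\le\mathbb P(Z<C_1)<1$. Proposition 5 and (4) give

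$$v(\theta)\le(1-c)\,\psi(R').$$

On the other hand, Theorem 1(b) and Proposition 2 give

$$v(\theta)\ge\psi(R')-C\kappa\,\psi(R)\ge(1-C\kappa e^{-c\kappa})\,\psi(R').$$

These inequalities contradict each other when $\kappa$ is a large enough universal constant. □

**Theorem 2.** *Let Assumption 1 hold, let $\bar s\ge s$, and let $C_0\bar s\le k\le n/2$, where $C_0$ is a sufficiently large universal constant. With probability $1-o(1)$, Algorithm 1 returns optimal solutions of (1) and (2) after at most*

$$\log^*n-\log^*(k/s)+C$$

*passes, and it reads at most $Ck$ columns.*

*Proof.* The constant $\kappa$ is now fixed. Put $e_t=\|\theta^t-\theta^\star\|/R^2$. By Proposition 6 and (10), $e_t\le C$ for $t\ge\kappa$.

Let $t\ge\kappa$ and $\bar e=\max\{e_t,e_{t+1}\}$. We apply Proposition 5 with $\theta=\theta^{t+1}$ and $l=t$. Both iterates have norm in $[r_K,R']$, and their distance is at most $2R^2\bar e$. Hence $\beta\ge1-CR^2$ and $\sigma\le2R^2\bar e$. Also $q\le R/\rho_k+\kappa R^2$, so (9) gives

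$$\beta-q\ge cR^2\Lambda\tag{11}$$

for $C_0$ large. It follows that

$$v(\theta^{t+1})\le C\psi(R)\,e^{-c\Lambda^2/\bar e^2}+C\log^2n\le\psi(R).$$

Put $\zeta=1/\log n$. By Theorem 1(c) and (4), and since $\Lambda/\bar e$ is large,

$$e_{t+1}\le Ce^{-c\Lambda^2/\bar e^2}+C\log^{-7/4}n\le\tfrac12e^{-\Lambda/\bar e}+\tfrac12\zeta .$$

We have $e^{-\Lambda/\bar e}\le\bar e/\Lambda$. Thus, if $\bar e=e_{t+1}$, the last inequality forces $e_{t+1}\le\zeta$. In all cases,

$$e_{t+1}\le\max\{e^{-\Lambda/e_t},\zeta\}\le\max\{e_t/\Lambda,\zeta\}.\tag{12}$$

Consequently $e_{\kappa+1}\le1$ and $1/e_{\kappa+2}\ge\min\{k/s,\log n\}$. Each further iteration exponentiates this lower bound, until it reaches $\log n$. Hence $e_t\le\zeta$ for

$$t\ge T:=\kappa+2+\log^*n-\log^*(k/s).$$

Take $t=T$, and suppose that $\theta^{T+1}$ violates constraint $i$. Then $i\notin W^{T+1}$, so $|X_i(\theta^{T+1})|>1$ and $|X_i(\theta^T)|<q$. By (11) and (8),

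$$cR^2\Lambda\le|X_i(\theta^T-\beta\theta^{T+1})|\le3\sigma\sqrt{\log n}\le6R^2/\sqrt{\log n},$$

which is false for large $n$. Thus $\theta^{T+1}=\theta^\star$, and the algorithm stops within $T+2$ passes. Its output is optimal by Section 2.2.

It remains to count the columns. Write $L=1/\rho_k\ge0.67$ and $\hat\theta=\theta/\|\theta\|$. A column released at iteration $t$ satisfies $|X_i(\hat\theta^t)|\ge L$. By (8), the first $\kappa$ iterations release at most $Ck$ columns. Since $\theta^\star=\theta^{T+1}$ is one of the queries, (8) also shows that at most $Ck$ indices satisfy $|X_i(\hat\theta^\star)|\ge L-1/L$.

Any other column released at an iteration $t\ge\kappa$ satisfies

$$|X_i(\hat\theta^t)|\ge L,\qquad|X_i(\hat\theta^\star)|<L-1/L.\tag{13}$$

The angle $\alpha$ between $\theta^t$ and $\theta^\star$ is at most $CRe_t\le Ce_t/L$. Under $\gamma_p$, the two forms in (13) are distributed as $X$ and $X\cos\alpha+Z\sin\alpha$, with $X,Z$ independent standard normals. If $e_t$ is smaller than a suitable universal constant, (13) requires $|Z|\ge c/e_t$. For every value of $e_t$, the set (13) therefore has measure at most $Ce_tk/n$.

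By (12), $\sum_{t=\kappa}^Te_t\le C$. Summing (8) over these iterations, we obtain at most $Ck+CT\log^3n\le Ck$ further columns. □

## 4 A matching lower bound

The following result holds for each individual loss, and not only for a worst one.

**Theorem 3.** *Let Assumption 1 hold and let $m\le k\le n/2$. A method that reads at most $k$ columns and makes at most $\log^*n-\log^*(k/s)-C$ passes returns an optimal solution of (2) with probability $o(1)$.*

*Proof.* Define $r$ by $N(r)=s/2$, so that $r_0\le r\le1$. By Theorem 1, with probability $1-o(1)$ every solution of (2) has norm at least $r$. Rescaling a successful output therefore gives a feasible point of norm $r$. We append a pass at the rescaled output, denote by $p\le\log n$ the total number of passes, and apply Proposition 4. With probability $1-o(1)$, we have $\|\tilde A\|\le3\sqrt k$ and $\max_i\|a_i\|\le n$.

Round the coordinates of the rescaled output in the basis $y_1,\dots,y_p$ to multiples of $n^{-3}$. On success, this gives $\theta=\sum_jz_jy_j$ with

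$$\big|\|z\|-r\big|\le n^{-2},\qquad\|A^T\theta\|_\infty\le1+1/n.\tag{14}$$

There are at most $e^{C\log^2n}$ possible vectors $z$. For each of them, define

$$Y_{it}=\sum_{j\le t}G_{ij}z_j,\qquad d_t^2=\sum_{j>t}z_j^2,\qquad E_t^2=\sum_{j=t}^pd_j^2,\qquad\gamma_t=\min\{|z_t|,r^2/2\}.$$

Let $\delta=Br^2$, where $B=C_2\log(2k/s)$. By (3), and since $N(5)>0.8n$, the constant $C_2$ can be chosen so that $B\ge1$ and

$$n\,\mathbb P\big(r(1-r^2/2)|Z|\ge1-\delta\big)\ge1.6k.\tag{15}$$

When $\gamma_t>0$, put $q_t=\mathbb P(Z\ge\delta/\gamma_t+1)$.

We show that the method leaves unread many columns that it will later have to read. Fix $z$ and $t\ge1$ such that

$$\gamma_t>0,\qquad d_t\le\gamma_t/4,\qquad kq_t\ge\log^3n.\tag{16}$$

Call $i$ *missed* if $a_i$ is unread at pass $t$ and $|Y_{ij}|\ge1+\gamma_t/2$ for all $j\ge t$.

Write $z_tG_{it}=(z_t^2-\gamma_t^2)^{1/2}G_i'+\gamma_tG_i''$ with independent standard normals. The variables $Y_{it}-\gamma_tG_i''$ are independent centred Gaussians, with variance at least $r^2(1-r^2/2)^2$. By (15), except with probability $e^{-ck}$, at least $3k/2$ of them have modulus at least $1-\delta$. At least $k/2$ of the corresponding columns are unread at pass $t$.

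Condition on the history before pass $t$ and on $G'$. Each of these indices has $|Y_{it}|\ge1+\gamma_t$ with probability at least $q_t$. By Kolmogorov's inequality, its later increments remain within $\gamma_t/2$ with probability at least $3/4$. These events are independent by Proposition 4(a). Hence at least $kq_t/8$ indices are missed, except with probability $2e^{-c\log^3n}$. A union bound makes this true for all pairs $(z,t)$ satisfying (16).

Now take the vector $z$ produced by a successful run, and suppose that (16) holds. Then $q_t\ge1/n$, so $\gamma_t\ge r^2/\sqrt{2\log n}\ge4/n$. By (14), a missed column cannot be unread at pass $p$. It is therefore read between passes $j$ and $j+1$ for some $j\ge t$. By Proposition 4(b,c),

$$a_i^T\theta=Y_{ij}+\tilde a_i^T\sum_{l>j}z_ly_l .$$

By (14), the last term has modulus at least $\gamma_t/4$. Squaring and summing over the missed columns, grouped by $j$, gives

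$$\frac{kq_t}8\cdot\frac{\gamma_t^2}{16}\le\|\tilde A\|^2\sum_{j\ge t}d_j^2\le9kE_t^2.\tag{17}$$

Put $\varepsilon_t=\max\{E_t/r^2,\,1/\log n\}$ and $g_t=\gamma_t/r^2$. Whenever $g_t>0$, we have

$$\varepsilon_t\ge c\,g_t\sqrt{q_t}\ge\exp(-CB^2/g_t^2).\tag{18}$$

Indeed, if (16) holds, this follows from (17). If $d_t>\gamma_t/4$, then $\varepsilon_t\ge g_t/4$. If $kq_t<\log^3n$, then $\varepsilon_t\ge\sqrt{q_t}$ because $k\ge\log^5n$.

Since $E_{t-1}^2\le2E_t^2+z_t^2$, we have $\varepsilon_{t-1}\le2\varepsilon_t+|z_t|/r^2$. So either $\varepsilon_t\ge\varepsilon_{t-1}/4$ or $g_t\ge\min\{\varepsilon_{t-1},1\}/2$. With $u_t=\max\{1,1/\varepsilon_t\}$, (18) yields

$$u_t\le\exp(au_{t-1}^2),\qquad a=CB^2\ge2 .$$

Moreover, $u_0\le2$ because $E_0\ge\|z\|$, and $u_p=\log n$ because $E_p=0$.

The numbers $\xi_t=4au_t^2$ satisfy $\xi_t\le\xi_{t-1}e^{\xi_{t-1}/2}\le e^{\xi_{t-1}}$. They also satisfy $\xi_0\le Ck/s$ and $\xi_p\ge\log n$. Therefore $p\ge\log^*n-\log^*(k/s)-C$. With a larger constant in the statement, success is thus impossible outside an event of probability $o(1)$. □

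For least-squares, and for Basis Pursuit with $b\ne0$, the dual solution can be computed from the at most $m$ columns in the support of the primal solution. For these problems and $k\le n/4$, the bound therefore also applies to methods that return only the primal solution, or only a set of $k$ variables containing its support.

Taking $\bar s=m$ in Theorem 2, and dividing its parameter $k$ by a universal constant, we obtain the following.

**Corollary 1.** *Let Assumption 1 hold and let $Cm\le k\le n/2$. Among methods that read at most $k$ columns, the least number of passes needed to solve (1) and (2) with probability at least $1/2$ is*

$$\log^*n-\log^*(k/s)+O(1),$$

*where the $O(1)$ term is bounded by a universal constant.*

## 5 Conclusions

We have determined, under Assumption 1 and up to an additive constant, the trade-off between the number $k\ge Cm$ of columns read and the number of passes over a Gaussian matrix. The loss enters only through $s$. In this measure, a linear program is no harder than a smooth problem with the same value of $s$. The reason is Theorem 1, which plays the role of the identification function in [17] and needs no regularity of the loss.

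The results have several limits. The subproblems are solved exactly and their cost is not counted. The constants have not been optimized, and the additive one may exceed $\log^*n$ for every practical $n$. The lower bound does not cover methods that also form products $Ax$ involving unread columns. Finally, the loss must be independent of $A$, so observations $b=Ax^\circ+\text{noise}$ with unknown support, as in the experiments of [17], are not covered. Extending the loss-independent bounds to such observations, and to non-Gaussian matrices, is left open.

## References

[1] R. E. Bixby, J. W. Gregory, I. J. Lustig, R. E. Marsten and D. F. Shanno, *Very large-scale linear programming: a case study in combining interior point and simplex methods*, Operations Research, 40, pp. 885–897, 1992.

[2] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Communications in Mathematical Physics, 325, pp. 333–366, 2014.

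[3] K. H. Borgwardt, *The Simplex Method: A Probabilistic Analysis*, Springer, 1987.

[4] S. Boucheron, O. Bousquet and G. Lugosi, *Theory of classification: a survey of some recent advances*, ESAIM: Probability and Statistics, 9, pp. 323–375, 2005.

[5] G. Calafiore and M. C. Campi, *Uncertain convex programs: randomized solutions and confidence levels*, Mathematical Programming, 102, pp. 25–46, 2005.

[6] S. Chatterjee, *A new perspective on least squares under convex constraint*, Annals of Statistics, 42, pp. 2340–2381, 2014.

[7] S.-W. Cheng and M. T. Wong, *A dynamic working set method for compressed sensing*, arXiv:2505.09370, 2025.

[8] K. L. Clarkson, *Las Vegas algorithms for linear and integer programming when the dimension is small*, Journal of the ACM, 42, pp. 488–499, 1995.

[9] A. Dedieu, R. Mazumder and H. Wang, *Solving L1-regularized SVMs and related linear programs: revisiting the effectiveness of column and constraint generation*, arXiv:1901.01585, 2019.

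[10] F. Facchinei, A. Fischer and C. Kanzow, *On the accurate identification of active constraints*, SIAM Journal on Optimization, 9, pp. 14–32, 1998.

[11] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Lecture Notes in Mathematics 1317, pp. 84–106, Springer, 1988.

[12] T. B. Johnson and C. Guestrin, *Blitz: a principled meta-algorithm for scaling sparse optimization*, Proceedings of ICML, 2015.

[13] R. E. Marsten, W. W. Hogan and J. W. Blankenship, *The boxstep method for large-scale optimization*, Operations Research, 23, pp. 389–405, 1975.

[14] M. Massias, A. Gramfort and J. Salmon, *Celer: a fast solver for the Lasso with dual extrapolation*, Proceedings of ICML, 2018.

[15] L. Miolane and A. Montanari, *The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning*, arXiv:1811.01212, 2018.

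[16] J. Nutini, M. Schmidt and W. Hare, *"Active-set complexity" of proximal gradient: how long does it take to find the sparsity pattern?*, arXiv:1712.03577, 2017.

[17] M. Porcelli and F. Rinaldi, *A variable fixing version of the two-block nonlinear constrained Gauss-Seidel algorithm for ℓ₁-regularized least-squares*, preprint, November 2013.

[18] M. Sağlam and G. Tardos, *On the communication complexity of sparse set disjointness and exists-equal problems*, Proceedings of FOCS, 2013.

[19] C. Thrampoulidis, S. Oymak and B. Hassibi, *Regularized linear regression: a precise analysis of the estimation error*, Proceedings of COLT, 2015.

[20] Z. Xiong, *High-probability polynomial-time complexity of restarted PDHG for linear programming*, arXiv:2501.00728, 2025.
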